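# Approximating MAX 2SAT Beyond the Lewin–Livnat–Zwick Ratio, With a Trade-off Between Time and Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Semidefinite programming approximates MAX 2SAT within a factor of $\beta=0.94016\ldots$, and under the Unique Games Conjecture every larger constant is NP-hard to achieve. We study how much time it takes to exceed $\beta$ by a given amount. For every $K\ge2$, we give a randomized algorithm for weighted formulas on $n$ variables that runs in time $2^{n/K}$, up to a polynomial factor, and has expected performance guarantee $\beta+2^{-O(\sqrt{\log K})}$. For small $\epsilon$, this achieves $\beta+\epsilon$ with exponent $\epsilon^{\Omega(\log(1/\epsilon))}n$, where earlier trade-offs had exponent of order $\epsilon n$. In polynomial time it achieves $\beta+2^{-O(\sqrt{\log n})}$, improving on $\beta+\Omega(1/n)$.

We also show that the worst-case ratio between the optimum and the value of a $d$-dimensional solution of the basic semidefinite relaxation is $\beta+\Theta(1/d)$.

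## 1 Introduction

An instance of MAX 2SAT consists of Boolean variables $x_1,\ldots,x_n$ and of clauses with one or two literals, each clause carrying a nonnegative weight. We write $W$ for the total weight and $\mathrm{OPT}$ for the largest weight that an assignment can satisfy. We may assume that the two literals of a clause involve different variables. A randomized algorithm has performance guarantee $q$ if it satisfies expected weight at least $q\cdot\mathrm{OPT}$ on every instance.

Goemans and Williamson [17] obtained a guarantee of $0.878$ by semidefinite programming. Feige and Goemans [12] raised it to $0.931$, using triangle inequalities and a rounding that takes the bias of each variable into account. Lewin, Livnat and Zwick [20] then introduced a threshold rounding, which we call LLZ rounding. Brakensiek, Huang and Zwick [8] proved that, when optimally tuned, its guarantee is
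$$\beta=0.94016567\ldots$$
On the negative side, Austrin [2] showed that the Unique Games Conjecture makes every larger constant NP-hard to achieve. A proof of that conjecture was announced in 2026 [22]. Our results do not depend on it.

Two questions remain for general formulas. The first is by how much, as a function of $n$, one can exceed $\beta$ in polynomial time. If every variable occurs in at most $d$ clauses, Ghoshal, Huang, Lee, Makarychev and Makarychev [16] gain $\Omega(1/(d^2\log d))$, and Ghosh [15] gains $\Omega(1/d)$. For unrestricted formulas this gives $\beta+\Omega(1/n)$, which is the best bound we know of.

The second question is how fast one can achieve $\beta+\epsilon$ for a small constant $\epsilon$. The best method we know of combines exhaustive search with a polynomial-time approximation algorithm, and takes time $2^{\Theta(\epsilon n)}$ (see Escoffier, Paschos and Tourniaire [11]).

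Our main result improves both bounds. Logarithms are to base 2, and $c$ denotes a positive absolute constant that may change from one statement to the next.

**Theorem 1.** *There is a randomized algorithm that, given a weighted MAX 2SAT instance and a number $K\ge2$, runs in time $2^{n/K}$ times a fixed polynomial in the input length, and satisfies expected weight at least*
$$\beta\cdot\mathrm{OPT}+c\,2^{-8\sqrt{\log K}}\,W.$$

Taking $K=n$ gives the guarantee $\beta+2^{-O(\sqrt{\log n})}$ in polynomial time. Taking $\log K=\frac1{64}\log^2(c/\epsilon)$ gives $\beta+\epsilon$, for all sufficiently small $\epsilon$, in time $2^{\epsilon^{\Omega(\log(1/\epsilon))}n}$ up to a polynomial factor. The coefficient of $n$ here tends to zero faster than any power of $\epsilon$. We have not optimized the constants, and the results are of asymptotic interest.

The polynomial-time case needs only the basic relaxation (SAT) of Section 2.1, which has triangle inequalities for pairs of variables that share a clause. For this relaxation we also determine the effect of the dimension.

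**Theorem 2.** *Any feasible solution of (SAT) that has value $Z$ and spans $d$ dimensions can be rounded, in randomized polynomial time, to an assignment of expected weight at least*
$$\beta Z+c\max\left\{2^{-8\sqrt{\log n}},\ 1/d\right\}W.$$

**Theorem 3.** *For every $d\ge10$ there is an instance with at most $(2d+1)^d$ variables, and a feasible solution of (SAT) in $R^{d+1}$ of value $Z>0$, such that $\mathrm{OPT}\le(\beta+O(1/d))Z$.*

Rounding in low dimension has been studied for MAX CUT by Avidor and Zwick [3] and by Chang, Ghoshal and Lee [10]. The latter gain $2^{-O(d)}$ with the help of triangle inequalities on all triples.

Our algorithm has three ingredients.

1. **Conditioning.** In time $2^{n/K}$ we find vectors for which the squared covariances of a typical variable with all the variables sum to $O(K\log K)$. This is the method of Barak, Raghavendra and Steurer [5] and of Raghavendra and Tan [23]. Manurangsi and Trevisan [21] used it to obtain exponential-time trade-offs for vertex cover and sparsest cut.

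2. **A geometric lemma.** For such vectors, if adjacent vectors are at a constant angle, then the directions leading from a vector to its neighbors cannot all be nearly orthogonal. On average they have a noticeable component along some line. This holds whatever the degrees are, and it is the main new step.

3. **Quadratic thresholds.** We exploit this component by adding a quadratic form in the Gaussian vector to each LLZ threshold. The idea of reconsidering variables that fall close to their thresholds is due to Feige, Karpinski and Langberg [13], and Buhai et al. [9] carry it out for MAX CUT in one simultaneous step. That the nonzero thresholds of the tight MAX 2SAT configurations help in such a step was observed in [16, 15]. Ghosh's argument uses the degree through the dimension spanned by the neighbors, so the term $1/d$ in Theorem 2 is close to his work.

## 2 Formulations

In Section 2.1 we state the basic relaxation, and in Section 2.2 we recall where LLZ rounding is tight. In Section 2.3 we use a stronger relaxation to obtain weakly correlated solutions of the basic one.

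### 2.1 The basic relaxation

There is a unit vector $v_0$ representing **true**, and a unit vector $v_i$ for each variable. The vector $v_\ell$ of a literal $\ell$ is $v_i$ if $\ell=x_i$, and $-v_i$ if $\ell=\bar x_i$. The *value* of a unit clause $\ell$ is $(1+v_0\cdot v_\ell)/2$, and the value of $\ell\vee\ell'$ is
$$1-\tfrac14(v_0-v_\ell)\cdot(v_0-v_{\ell'}).$$
The relaxation (SAT) maximizes the weighted sum $Z$ of these values, subject to
$$(v_0\pm v_i)\cdot(v_0\pm v_j)\ge0\tag{1}$$
for all four choices of signs, whenever $x_i$ and $x_j$ share a clause.

This is the relaxation used in [8]. Feige and Goemans impose (1) for all pairs. Theorem 2 therefore applies to their relaxation too, but Theorem 3 concerns only (SAT).

The *bias* of $x_i$ is $b_i=v_0\cdot v_i$. We write
$$v_i=b_iv_0+\sqrt{1-b_i^2}\;y_i,$$
where $y_i$ is a unit vector, chosen arbitrarily if $|b_i|=1$. For a negated literal, both the bias and the vector $y_i$ change sign.

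### 2.2 The rounding of Lewin, Livnat and Zwick

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $\Phi_\rho$ be the joint distribution function of two standard normal variables with correlation $\rho$. Put
$$\theta(b)=\Phi^{-1}\left(\frac{1+\beta b}2\right),\qquad \theta_i=\theta(b_i).$$
LLZ rounding draws a standard Gaussian vector $g$, and sets $x_i$ to **true** if $g\cdot y_i\le\theta_i$. A literal of bias $b$ is then true with probability $(1+\beta b)/2$.

The *slack* of a clause is the probability that LLZ rounding satisfies it, minus $\beta$ times its value. For a clause $\ell\vee\ell'$, the slack depends only on the *configuration* $(b,b',\rho)$, where $b,b'$ are the biases of the literals and $\rho=y_\ell\cdot y_{\ell'}$. Indeed, the clause is satisfied with probability $1-\Phi_\rho(-\theta(b),-\theta(b'))$. We use the following result, whose published proof is computer-assisted.

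**Fact** ([8, Section 3]; see also [16, Section 4]). *Every configuration that satisfies (1) and has $|b|,|b'|<1$ has nonnegative slack. The slack is zero exactly at $(b^*,b^*,\rho^*)$ and $(-b^*,-b^*,\rho^*)$, where*
$$b^*=0.1624\ldots,\qquad\rho^*=-\frac{1-b^*}{1+b^*}=-0.720\ldots$$

We call a clause of length two *critical* if $-3/4\le\rho\le-1/2$ and the biases $b,b'$ lie both in $[0.1,0.2]$ or both in $[-0.2,-0.1]$.

**Lemma 4.** *There is an absolute constant $\delta>0$ such that every clause that is not critical has slack at least $\delta$.*

*Proof.* A unit clause has slack $(1-\beta)/2$. If a clause of length two has a literal of bias $\pm1$, then its value equals the value of one of its literals taken as a unit clause. Its slack is therefore at least $(1-\beta)/2$, whatever $\rho$ is.

The configurations satisfying (1) form a compact subset of $[-1,1]^3$, on which the slack is continuous. The closure of the noncritical ones contains neither of the two zeros. $\square$

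### 2.3 A stronger relaxation

Let $W_i$ be the weight of the clauses that contain the variable $x_i$, so that $\sum_iW_i\le2W$. For a solution of (SAT), define
$$\mathrm{cov}_{ij}=v_i\cdot v_j-b_ib_j,\qquad \Gamma=\sum_{i=1}^n\frac{W_i}W\sum_{j=1}^n\mathrm{cov}_{ij}^2 .$$
Every solution has $\Gamma\le2n$. To obtain smaller values we use Lasserre's relaxation [19].

Encode **true** and **false** by $1$ and $-1$, and reduce polynomials by $x_i^2=1$. A feasible solution of $(\mathrm{LAS}_k)$ is a linear functional $\tilde E$ on the polynomials of degree at most $2k+4$, such that $\tilde E[1]=1$ and $\tilde E[p^2]\ge0$ whenever $\deg p\le k+2$. Its value is $\tilde E$ applied to the quadratic polynomial that gives the satisfied weight. The optimum of $(\mathrm{LAS}_k)$ is at least $\mathrm{OPT}$. The next lemma is the argument of [5, 23], with the weights that we need.

**Lemma 5.** *Let $k\ge1$. From a solution of $(\mathrm{LAS}_k)$ of value $Z$, one can sample a solution of (SAT) whose expected value is $Z$, and for which $E[\Gamma]\le2n/k$.*

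*Proof.* Let $1_\alpha$ be the indicator polynomial of an assignment $\alpha$ to at most $k$ variables, and let $\deg p\le2$. If $\tilde E[1_\alpha]=0$, then $\tilde E[1_\alpha p]=0$ by the Cauchy–Schwarz inequality. Otherwise, define $\tilde E_\alpha[\,\cdot\,]=\tilde E[1_\alpha\,\cdot\,]/\tilde E[1_\alpha]$. Since $1_\alpha^2=1_\alpha$, we have $\tilde E_\alpha[p^2]\ge0$.

Hence there are unit vectors with $v_i\cdot v_j=\tilde E_\alpha[x_ix_j]$ for $0\le i,j\le n$, where $x_0=1$. They satisfy (1), since $p=(1\pm x_i)(1\pm x_j)$ obeys $p=p^2/4$. In particular, $\tilde E_\alpha$ gives every pair of variables a true joint distribution.

Start with the empty assignment. In each step choose $j$ uniformly, sample $x_j$ from its current distribution, and add the outcome to $\alpha$. The value of the solution is a martingale. Given $j$, the variance $1-b_i^2$ of $x_i$ decreases in expectation by $\mathrm{cov}_{ij}^2/(1-b_j^2)\ge\mathrm{cov}_{ij}^2$. (If $|b_j|=1$, both the decrease and the covariance are zero.)

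Thus each step decreases $\sum_i(W_i/W)(1-b_i^2)$ by at least $\Gamma/n$ in expectation. This sum lies in $[0,2]$. It therefore suffices to stop after a number of steps chosen uniformly from $\{0,\ldots,k-1\}$. $\square$

## 3 Vectors at a constant angle

In this section we consider a finite graph on a vertex set $V$, with symmetric edge weights $w_{ij}\ge0$ and weighted degrees $w_i=\sum_jw_{ij}>0$. Each vertex has a unit vector $y_i$, and on every edge the inner product $\rho_{ij}=y_i\cdot y_j$ satisfies
$$1/2\le|\rho_{ij}|\le3/4.$$
For an edge $(i,j)$, put $\sigma_{ij}=\sqrt{1-\rho_{ij}^2}\ge0.66$, and define the unit vector $u_{ij}$, orthogonal to $y_i$, by
$$y_j=\rho_{ij}y_i+\sigma_{ij}u_{ij}.\tag{2}$$
The directions in which the neighbors of $i$ lie are summarized by the matrix
$$M_i=\sum_j\frac{w_{ij}}{w_i}\,u_{ij}u_{ij}^{\top}.\tag{3}$$
It is positive semidefinite, has trace 1, and satisfies $M_iy_i=0$. Let $\|M_i\|$ be its largest eigenvalue. With $\pi_i=w_i/\sum_jw_j$, define
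$$\lambda=\sum_{i\in V}\pi_i\|M_i\|,\qquad\chi=\sum_{i\in V}\pi_i\sum_{l\in V}(y_i\cdot y_l)^2 .$$
Note that $1\le\chi\le|V|$. Looking at a single neighborhood would suggest that $\lambda$ can be as small as about $1/\chi$. Longer walks show that it is much larger.

**Lemma 6.** $\lambda\ge2^{-19-4\sqrt{\log\chi}}$.

If $\lambda$ is small, the end of a random walk reveals much about each of the steps taken. The walk then spreads over very many vertices, all of them correlated with its starting point, and this contradicts the bound $\chi$. The comparison of transition probabilities below is a pointwise form of the entropy increments used in the theory of random walks [18].

*Proof.* Let $T=\lfloor\sqrt{\log\chi}\rfloor+4$ and $\gamma=2^{-T-1}$. We assume that $\lambda\le2^{-4T-3}$ and derive a contradiction.

Let $X_0,X_1,\ldots,X_T$ be the random walk with transition probabilities $w_{ij}/w_i$, started from its stationary distribution $\pi$. Let $p_t(i,l)$ be its $t$-step transition probabilities.

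*The walk remembers its first edge.* Let $a$ be either $y_{X_0}$ or $u_{X_0X_1}$, and put $Y_t=a\cdot y_{X_t}$. In both cases $|Y_1|\ge1/2$. By (2),
$$Y_{t+1}=\rho_{X_tX_{t+1}}Y_t+\sigma_{X_tX_{t+1}}\,(a\cdot u_{X_tX_{t+1}}).$$
For $t\ge1$, the unit vector $a$ is determined by $X_0,\ldots,X_t$. The Markov property and stationarity therefore give
$$E\left[(a\cdot u_{X_tX_{t+1}})^2\right]=E\left[a^\top M_{X_t}a\right]\le\lambda.$$
Unrolling the recurrence, we find that $Y_t=Y_1\prod_{s=1}^{t-1}\rho_{X_sX_{s+1}}+D_t$, where
$$|D_t|\le\sum_{s=1}^{t-1}(3/4)^{t-1-s}\,|a\cdot u_{X_sX_{s+1}}|.$$
By the triangle inequality in $L^2$, we have $E[D_t^2]\le16\lambda$. The product term has absolute value at least $2^{-t}\ge2\gamma$. Hence, for $1\le t\le T$,
$$\Pr\left[\,|a\cdot y_{X_t}|<\gamma\,\right]\le16\lambda/\gamma^2=2^{2T+6}\lambda\le2^{3T+2}\lambda.\tag{4}$$

*Each step makes the endpoint less likely.* Consider the event
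$$p_t(X_0,X_t)>2^{-T}p_{t-1}(X_1,X_t).\tag{5}$$
A triple $(X_0,X_1,X_t)=(i,j,l)$ has probability $\pi_i\,p_1(i,j)\,p_{t-1}(j,l)$. If it satisfies (5), this is at most $2^T\pi_i\,p_1(i,j)\,p_t(i,l)$. So the probability that both (5) and $|u_{X_0X_1}\cdot y_{X_t}|\ge\gamma$ hold is at most
$$2^T\sum_{i,j,l}\pi_i\,p_1(i,j)\,p_t(i,l)\,\frac{(u_{ij}\cdot y_l)^2}{\gamma^2}
=\frac{2^T}{\gamma^2}\sum_{i,l}\pi_i\,p_t(i,l)\;y_l^\top M_iy_l\le2^{3T+2}\lambda.$$
Together with (4), this shows that (5) has probability at most $2\cdot2^{3T+2}\lambda$. By stationarity, the same bound holds when $(X_0,X_1,X_t)$ is replaced by $(X_{T-t},X_{T-t+1},X_T)$.

*Counting endpoints.* Exclude these $T$ shifted events, and also the event in (4) for $a=y_{X_0}$ and $t=T$. The excluded probability is at most
$$(2T+1)\,2^{3T+2}\lambda\le2^{4T+2}\lambda\le1/2.$$
On the remaining event, for $t=1,\ldots,T$,
$$p_t(X_{T-t},X_T)\le2^{-T}p_{t-1}(X_{T-t+1},X_T).$$
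Since $p_0(X_T,X_T)=1$, it follows that, with probability at least $1/2$,
$$p_T(X_0,X_T)\le2^{-T^2}\quad\text{and}\quad|y_{X_0}\cdot y_{X_T}|\ge\gamma.$$
On the other hand, the probability of this event is at most
$$\sum_{i,l}\pi_i\,2^{-T^2}\,\frac{(y_i\cdot y_l)^2}{\gamma^2}=\chi\,2^{3-(T-1)^2}.$$
This is less than $1/2$, because $T-1>\sqrt{\log\chi}+2$. The contradiction shows that $\lambda>2^{-4T-3}\ge2^{-19-4\sqrt{\log\chi}}$. $\square$

## 4 The algorithm

Suppose that we are given a solution of (SAT). By negating variables we may assume that $b_i\ge0$ for all $i$. Every critical clause then has the form $x_i\vee x_j$ or $\bar x_i\vee\bar x_j$, with
$$0.1\le\theta_i,\theta_j\le0.3,\qquad-3/4\le y_i\cdot y_j\le-1/2.$$
Let $w_{ij}$ be the weight of the critical clauses on $x_i$ and $x_j$, and let $W_0$ be the weight of all critical clauses. This defines a graph as in Section 3 on the variables that occur in critical clauses, and $\sum_iw_i=2W_0$. Define $M_i$ by (3) for these variables, and put $M_i=0$ for the others.

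The source of the improvement is as follows. If $g$ happens to be unusually long in the directions of the neighbors of $i$, these neighbors behave as though their thresholds were too close to zero. The variable $x_i$ should then compensate by raising its own threshold. The quadratic form $g^\top M_ig$ measures this effect, and Lemma 6 guarantees that it fluctuates.

The rounding has one parameter, a small absolute constant $\tau>0$.

1. Draw a standard Gaussian vector $g$.
2. For each $i$, compute $Q_i=g^\top M_ig-\mathrm{tr}\,M_i$, and let $s_i$ be the point of $[-1,1]$ closest to $\tau Q_i$.
3. Set $x_i$ to **true** if $g\cdot y_i\le\theta_i+s_i$, and to **false** otherwise.

We compare this with LLZ rounding, using the same $g$. Write $G_i=g\cdot y_i$. Let $I_i$ be the indicator of $G_i\le\theta_i$, and let $I_i+\Delta_i$ be the indicator of $G_i\le\theta_i+s_i$. Let $m_i$ be the Frobenius norm of $M_i$. Then
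$$\|M_i\|\le m_i\le1,\qquad E[Q_i]=0,\qquad E[Q_i^2]=2m_i^2.$$
Also, $|s_i|\le\tau|Q_i|$ and $|s_i-\tau Q_i|\le\tau^2Q_i^2$.

Because $M_iy_i=0$, the form $Q_i$ is a function of $g-G_iy_i$, which is independent of $G_i$. Consequently,
$$E[\Delta_i\mid g-G_iy_i]=\Phi(\theta_i+s_i)-\Phi(\theta_i)=\tau\varphi(\theta_i)Q_i+O(\tau^2Q_i^2),\tag{6}$$
$$\Pr[\Delta_i\ne0]\le\varphi(0)\,\tau\,E|Q_i|\le\tau.\tag{7}$$
All constants in the $O$-notation are absolute.

**Lemma 7.** *There are absolute constants $c_0,C_0>0$ such that the probability of satisfying a critical clause on $x_i$ and $x_j$, minus the corresponding probability under LLZ rounding, is at least*
$$c_0\tau\left(u_{ij}^\top M_iu_{ij}+u_{ji}^\top M_ju_{ji}\right)-C_0\tau^2(m_i^2+m_j^2).$$

*Proof.* Under LLZ rounding, the indicator of the clause is $I_i+I_j-I_iI_j$ or $1-I_iI_j$. By (6), $E[\Delta_i]=O(\tau^2m_i^2)$, and likewise for $j$. In both cases, the difference of the probabilities is therefore
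$$-E[\Delta_iI_j]-E[I_i\Delta_j]-E[\Delta_i\Delta_j]+O(\tau^2(m_i^2+m_j^2)).\tag{8}$$

Write $\rho=\rho_{ij}$, $\sigma=\sigma_{ij}$ and $\xi=g\cdot u_{ij}$. Let $g'$ be the component of $g$ orthogonal to $y_i$ and $y_j$. Then $G_i$, $\xi$ and $g'$ are independent, and $G_j=\rho G_i+\sigma\xi$. We can write
$$Q_i=A(\xi^2-1)+B\xi+C,\qquad A=u_{ij}^\top M_iu_{ij},$$
where $B$ and $C$ are functions of $g'$ with mean zero. The three terms are orthogonal, so $2A^2+E[B^2]+E[C^2]=2m_i^2$. Thus $R_i=|A|+|B|+|C|$ is a function of $g'$ with
$$|Q_i|\le(1+\xi^2)R_i,\qquad E[R_i^2]\le6m_i^2.\tag{9}$$
Define $R_j$ in the same way, using $g\cdot u_{ji}$ in place of $\xi$. It is a function of the same $g'$.

We first bound $E[\Delta_i\Delta_j]$. If $\Delta_i\Delta_j\ne0$, then $|G_i|,|G_j|\le1.3$, and so $|g\cdot u_{ij}|,|g\cdot u_{ji}|\le4$. By (9), this forces
$$|G_i-\theta_i|\le|s_i|\le17\tau R_i,\qquad|G_j-\theta_j|\le|s_j|\le17\tau R_j.$$
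The pair $(G_i,G_j)$ is independent of $g'$ and has bounded density. Hence
$$E|\Delta_i\Delta_j|=O(\tau^2E[R_iR_j])=O(\tau^2(m_i^2+m_j^2)).$$

We now turn to $E[\Delta_iI_j]$. Put
$$z=(\theta_j-\rho\theta_i)/\sigma,$$
and note that $0.1\le z\le1$. Let $J$ be the indicator of $\xi\le z$. This is the value that $I_j$ would take if $G_i$ were equal to $\theta_i$.

Suppose that $\Delta_i\ne0$ and $I_j\ne J$. Then $|G_i-\theta_i|\le|s_i|$ and $|\xi-z|\le|\rho|\,|s_i|/\sigma\le2|s_i|$. In particular $|\xi|\le3$, so (9) gives $|s_i|\le10\tau R_i$. Given $g'$, the pair $(G_i,\xi)$ is thus confined to a rectangle of area $O(\tau^2R_i^2)$. Using this and then (6), we get
$$E[\Delta_iI_j]=E[\Delta_iJ]+O(\tau^2m_i^2)=\tau\varphi(\theta_i)\,E[Q_iJ]+O(\tau^2m_i^2).$$
Finally,
$$E[Q_iJ]=A\int_{-\infty}^z(x^2-1)\varphi(x)\,dx=-A\,z\varphi(z).$$
Here $A\ge0$, and $\varphi(\theta_i)\,z\varphi(z)$ is at least an absolute constant $c_0>0$. The term $E[I_i\Delta_j]$ is symmetric, and substituting into (8) proves the lemma. $\square$

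We fix $\tau=\min\{\delta/4,\ c_0/(2C_0)\}$.

**Lemma 8.** *On a solution of value $Z$, the rounding satisfies expected weight at least*
$$\beta Z+c\Big(W-W_0+\sum_iw_im_i^2\Big).\tag{10}$$
*In particular, if $\Gamma\le L$ for some $L\ge1$, it satisfies expected weight at least $\beta Z+c\,2^{-8\sqrt{\log L}}\,W$.*

*Proof.* By Lemma 4 and (7), a noncritical clause is satisfied with probability at least $\beta$ times its value, plus $\delta-2\tau\ge\delta/2$.

Critical clauses have nonnegative slack. By (3),
$$\sum_jw_{ij}\,u_{ij}^\top M_iu_{ij}=w_i\,\mathrm{tr}(M_i^2)=w_im_i^2.$$
Summing Lemma 7 over the critical clauses therefore gives a gain of at least
$$(c_0\tau-C_0\tau^2)\sum_iw_im_i^2\ge\tfrac12c_0\tau\sum_iw_im_i^2.$$
This proves (10).

The second claim follows at once if $W_0<W/2$. Otherwise $\pi_i=w_i/(2W_0)\le W_i/W$. Any two vertices $i,l$ of the graph have biases in $[0.1,0.2]$, so
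$$(y_i\cdot y_l)^2=\frac{\mathrm{cov}_{il}^2}{(1-b_i^2)(1-b_l^2)}\le2\,\mathrm{cov}_{il}^2.$$
Thus $\chi\le2\Gamma\le2L$. By the Cauchy–Schwarz inequality and Lemma 6,
$$\sum_iw_im_i^2\ge2W_0\lambda^2\ge2^{-38-8\sqrt{\log(2L)}}\,W\ge2^{-46-8\sqrt{\log L}}\,W.\qquad\square$$

*Proof of Theorem 2.* Lemma 8 with $L=2n$ gives the first bound. For the second, every nonzero $M_i$ has trace 1 and rank at most $d$. Hence $m_i^2\ge1/d$, and we apply (10). $\square$

*Proof of Theorem 1.* We may assume that $2\le K\le n$, since for larger $K$ we can run the algorithm with $K=n$. Put $K'=C_1K\log K$ for a large absolute constant $C_1$, and let $k=\lceil n/K'\rceil$. The algorithm solves $(\mathrm{LAS}_k)$, samples a solution of (SAT) by Lemma 5, and rounds it as above.

By Markov's inequality, $\Gamma\le4K'$ with probability at least $1/2$. By (10), the rounding obtains at least $\beta$ times the value of the sampled solution even when this event fails. If the solution of $(\mathrm{LAS}_k)$ has value $Z$, the expected satisfied weight is thus at least
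$$\beta Z+\tfrac c2\,2^{-8\sqrt{\log(4K')}}\,W.$$
We have $\sqrt{\log(4K')}\le\sqrt{\log K}+O(1)$. It is therefore enough to find a feasible solution for which $Z$ falls short of $\mathrm{OPT}$ by at most half of the last term.

Let $N$ be the number of multilinear monomials of degree at most $2k+4\le2n/K'+6$. If $H$ is the binary entropy function, then
$$N\le(n+1)^6\,2^{H(2/K')\,n}.$$
The moments of a feasible solution lie in $[-1,1]$. The moment matrix of the uniform distribution is the identity, so the feasible region contains a ball of radius $N^{-O(1)}$. The ellipsoid method thus finds a feasible solution of the required accuracy in time polynomial in $N$ and the input length. Sampling and rounding take polynomial time in the same sense. (As usual, we treat matrix factorization and Gaussian sampling as exact.)

Finally, $H(2/K')=O((\log K')/K')$. Taking $C_1$ large enough makes the running time $2^{n/K}$ times a fixed polynomial. $\square$

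## 5 Bad instances

To prove Theorem 3, we place Austrin's mixture of the two tight clauses [2] on a discretized sphere, as Feige and Schechtman [14] did for MAX CUT. Some care is needed to keep the error down to $O(1/d)$.

For a measurable subset $U$ of the unit sphere in $R^d$, let $F_U(r)$ be the probability that both points of a uniformly random pair with inner product $r$ lie in $U$.

**Lemma 9.** *If $d\ge10$ and $U$ has normalized measure $\Phi(t)$, then*
$$F_U(\rho^*+2/d)\ge\Phi_{\rho^*}(t,t)-O(1/d).$$

*Proof.* We first show that $F_U'$ and $F_U''$ are bounded on $[-0.9,0.9]$ by an absolute constant. The expansion in spherical harmonics and Laplace's integral formula [1, Chapter 2] give
$$F_U(r)=\sum_{k\ge0}a_k\,E\left[\zeta(r)^k\right],\qquad\zeta(r)=r+\mathrm i\,\eta\sqrt{1-r^2}.$$
Here $a_k\ge0$, $\sum_ka_k\le1$, and $\eta$ has density proportional to $(1-\eta^2)^{(d-4)/2}$ on $(-1,1)$.

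For $|r|\le0.9$, the first two derivatives of $\zeta$ are bounded. Moreover,
$$k|\zeta|^{k-1}\le(1-|\zeta|)^{-2},\qquad k(k-1)|\zeta|^{k-2}\le2(1-|\zeta|)^{-3},$$
and $1-|\zeta|^2=(1-r^2)(1-\eta^2)$. So the first two derivatives of $\zeta^k$ are $O((1-\eta^2)^{-3})$, uniformly in $k$. The expectation of $(1-\eta^2)^{-3}$ is finite for $d=10$ and decreases with $d$. This gives the bound on the derivatives.

Now let $g,h$ be standard Gaussian vectors in $R^d$ whose pairs of corresponding coordinates are independent, each with correlation $\rho^*$. Borell's theorem [6], in its form for negative correlation, states that
$$\Pr[g\in B,\ h\in B]\ge\Phi_{\rho^*}(t,t)$$
for every set $B$ of Gaussian measure $\Phi(t)$. We apply it to the cone over $U$. By rotation invariance, the left side is then $E[f(S)]$, where
$$S=\tfrac1d\left(g\cdot h,\ |g|^2,\ |h|^2\right),\qquad f(S)=F_U\left(S_1/\sqrt{S_2S_3}\right).$$

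The mean of $S$ is $S^*=(\rho^*,1,1)$, and $E|S-S^*|^2=O(1/d)$. The function $f$ is bounded, and has bounded first and second derivatives in a fixed neighborhood of $S^*$. It therefore differs from its linear approximation at $S^*$ by $O(|S-S^*|^2)$ on its whole domain. Hence $E[f(S)]=F_U(\rho^*)+O(1/d)$. Replacing $\rho^*$ by $\rho^*+2/d$ changes $F_U$ by $O(1/d)$. $\square$

*Proof of Theorem 3.* Let $y_1,\ldots,y_n$ be a maximal set of unit vectors in $R^d$ at mutual distance at least $1/d$. By a volume bound, $n\le(2d+1)^d$. Partition the sphere into cells according to the nearest $y_i$, and introduce a variable $x_i$ for each cell. Put
$$\kappa=\sqrt{\frac{1-\rho^*}{1+\rho^*}},\qquad p=\Phi(\kappa\,\theta(b^*)).$$

The weight of a clause is the probability that the following experiment produces it. Choose a uniformly random pair of points with inner product $r=\rho^*+2/d$, and let $i,j$ be their cells. Output $x_i\vee x_j$ with probability $p$, and $\bar x_i\vee\bar x_j$ otherwise. Each point is within $1/d$ of the center of its cell, so every clause has
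$$\rho^*\le y_i\cdot y_j\le\rho^*+4/d.$$
In particular $i\ne j$.

Let $v_i=b^*v_0+\sqrt{1-(b^*)^2}\,y_i$, with $v_0$ orthogonal to $R^d$. On every clause $v_i\cdot v_j\ge-1+2b^*$, so (1) holds. The two tight configurations have values $1$ and $1-b^*$. This solution therefore has value
$$Z\ge Z^*-1/d,\qquad\text{where } Z^*=p+(1-p)(1-b^*)>0.8.$$

Consider any assignment. Let $U$ be the union of its true cells, and write its measure as $\Phi(t)$, allowing $t=\pm\infty$. The satisfied weight is $1-p+2p\,\Phi(t)-F_U(r)$. By Lemma 9, this is at most $\Psi(t)+O(1/d)$, where
$$\Psi(t)=1-p+2p\,\Phi(t)-\Phi_{\rho^*}(t,t).$$
Since $\Psi'(t)=2\varphi(t)\,(p-\Phi(\kappa t))$, the maximum of $\Psi$ is attained at $t=\theta(b^*)$. At this point $\Psi$ is the average, with weights $p$ and $1-p$, of the probabilities that LLZ rounding satisfies the two tight configurations. Both have slack zero, so the maximum is $\beta Z^*$. Therefore
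$$\mathrm{OPT}\le\beta Z^*+O(1/d)\le(\beta+O(1/d))\,Z.\qquad\square$$

## 6 Discussion

Taking $d$ of order $\log n/\log\log n$ in Theorem 3 limits what any rounding of (SAT) can achieve, relative to the value of the relaxation, on $n$ variables. Table 1 collects the bounds.

| Setting | Gain achieved | Upper bound on the gain |
|---|---|---|
| (SAT), dimension $d$ | $\Omega(1/d)$ | $O(1/d)$ |
| (SAT), $n$ variables | $2^{-O(\sqrt{\log n})}$ | $O(\log\log n/\log n)$ |
| Time $2^{n/K}$ | $2^{-O(\sqrt{\log K})}$ | none proved here |

Table 1: Worst-case gain over $\beta$. The first two rows are relative to the value of the vector solution, and the third is relative to $\mathrm{OPT}$.

We close with three questions.

1. Can one gain $1/(\log n)^{O(1)}$ in polynomial time? The square root in Lemma 6 cannot be improved, as a version of the short code [4] shows.

   Take as vertices the $m\times m$ matrices $A$ over $\mathbb F_2$, and join two of them if their difference has rank one. Let $y_A$ have coordinates $2^{-m}(-1)^{x^\top Az}$ for $x,z\in\mathbb F_2^m$, so that $y_A\cdot y_B=2^{-\mathrm{rank}(A-B)}$. For two random neighbors $B,B'$ of $A$, the difference $B-B'$ has rank two except with probability $O(2^{-m})$, and then $u_{AB}\cdot u_{AB'}=0$. Hence $\lambda^2=O(2^{-m})$, while $\chi\le2^{m^2}$.

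   In this example the inner product on the edges is $1/2$. A better bound may still hold when it is close to $\rho^*$.

2. Is there a fixed $\epsilon>0$ for which $\beta+\epsilon$ can be achieved in time $2^{o(n)}$? Theorem 1 gives every gain that tends to zero in such time, but not a constant one.

3. Do similar results hold for MAX DICUT, the other problem treated in [12]? We obtain no improvement for it. Its optimal ratio is known only approximately [7], and its tight configurations have not been determined. Our proof also needs the numbers $z$ in Lemma 7 to have the same sign on all critical clauses of a variable, which need not happen for directed cuts.
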